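\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\fin}{\hfill$\Box$}
\newcommand{\IT}{\mathit{Intersects}}
\newcommand{\II}{\mathit{IIntersects}}
\newcommand{\TO}{\mathit{Touches}}
\newcommand{\CQA}{\mathit{CQA}}
\newcommand{\var}{\mathit{var}}
\newcommand{\area}{\mathit{area}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}

\title{\bf Consistent Answers to Self-Join-Free Contact Queries\\ under Spatial Non-Overlap Constraints:\\ Polynomial, coNP-Complete, or Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

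\begin{document}
\maketitle

\begin{abstract}
\noindent An inconsistent spatial database can be repaired by shrinking its regions so that the least possible area is lost. A query is consistently true if it holds in all these repairs, of which there may be a continuum. Rodr\'iguez, Bertossi and Caniup\'an proposed this as the ideal repair semantics for spatial data. We determine its data complexity for polygonal regions in the plane, under the constraint that regions of the same relation do not overlap. We consider all Boolean self-join-free conjunctive queries whose spatial conditions are $\IT$ and $\TO$ joins and that do not mention tuple identifiers. For each such query, consistent query answering is in polynomial time, coNP-complete, or undecidable, and a syntactic test tells which. Undecidability comes from the word problem for groups. It occurs already for the query that asks for three pairwise intersecting regions from three relations. Membership in coNP holds because, for all the remaining queries, the topological obstructions to finding a repair reduce to winding numbers. We also give fixed sets of binary denial constraints under which the existence of a minimal repair and consistent answering of a range query are undecidable, and the core is not computable.
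\end{abstract}

\section{Introduction}\label{se:intro}

Many spatial relations describe a division of land, for example into parcels, counties or mining concessions. Their basic integrity constraint says that two regions of the same relation may share boundary points, but no interior points. Data collected from several sources often violate it. Consistent query answering (CQA) \cite{ABC99} leaves such data as they are, and returns the answers that hold in every minimal way of restoring consistency.

Rodr\'iguez, Bertossi and Caniup\'an \cite{RBC11} developed CQA for spatial integrity constraints (SICs). Their reference notion is the {\em minimal s-repair}, a consistent instance obtained by shrinking geometries and losing as little area as possible. Since an instance may have a continuum of minimal s-repairs, they went on to work with an operational substitute, the {\em o-repairs}, which remove conflicting parts as a whole. They proposed the study of consistent answers under s-repairs, and named computability and complexity as the main open issues of their framework. The following example shows what is special about s-repairs.

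\begin{example}\label{ex:motivating}
The relations $\mathit{Parcel}$ and $\mathit{Concession}$ have an owner and a geometry, and overlaps are forbidden within each of them. We ask whether somebody owns a parcel and a concession that meet:
\[
\exists x s_1 s_2\,(\mathit{Parcel}(x;s_1)\wedge \mathit{Concession}(x;s_2)\wedge \IT(s_1,s_2)).
\]
A square $Q$ is claimed by each of the owners $1,2,3$, both as a parcel and as a concession. Along each side of $Q$ lies an undisputed parcel. A minimal s-repair divides $Q$ among the owners, once for each relation.

Suppose that the left, top, right and bottom neighbors belong to $1,2,3,2$. Give $Q$ as a parcel to owner $2$. As a concession, give its left half to $3$ and its right half to $1$. The query is false in this repair.

Now suppose that the neighbors belong to $1,2,3,3$. By Sperner's lemma, however $Q$ is divided into parcels, some point of $Q$ lies in parcels of all three owners. That point also lies in somebody's concession, so the query is true in every repair.

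In both instances the query holds in all the repairs that leave $Q$ undivided. The instances differ in whether the neighbors wind around the three owners. \fin
\end{example}

\noindent The relational counterpart of the non-overlap constraint is a primary key. There, CQA for a fixed conjunctive query is always in coNP, because a repair is a subset of the database. Koutris and Wijsen \cite{KW17} proved that for every self-join-free query it is in polynomial time or coNP-complete. Undecidability is known in settings where repairs may insert data \cite{BF15,CLR03}, or change numbers under aggregation constraints \cite{BBFL05}. For temporal data, repairs that shorten intervals need not exist \cite{BBK25}.

Much less is known in the spatial case. The polynomial algorithms of \cite{RBC11} concern o-repairs, and range and join queries that return the keys of the tuples involved. They evaluate the query on the {\em core}, the intersection of all repairs. The journal version \cite{RBC13} also shows that spatial CQA is intractable in general. To our knowledge, it was not known whether CQA under minimal s-repairs is decidable. The undecidability results for topological constraint languages in \cite{KNPZ11} do not settle this, since they rely on a connectedness predicate, which neither our queries nor our constraints have.

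We work with minimal s-repairs of polygonal data in the plane, and with {\em contact queries}. These are the Boolean self-join-free conjunctive queries whose spatial conditions are $\IT$ and $\TO$ joins, and that do not mention tuple identifiers. Our contributions are the following.
(1)~When every spatial relation has its non-overlap constraint, CQA for every contact query is in polynomial time, coNP-complete, or undecidable (Theorem~\ref{th:main}). It is undecidable exactly when an $\IT$ join lies on a cycle of the query, in the sense of Definition~\ref{def:bridge}.
(2)~For all the other contact queries we give a coNP algorithm. It does not guess a repair. It solves a system of linear equations over the integers that expresses the existence of one.
(3)~With one self-join, undecidability holds for a single spatial relation and its non-overlap constraint (Corollary~\ref{co:one}).
(4)~For three fixed binary denial SICs, it is undecidable whether a minimal s-repair exists. For four, consistent answering of a range query is undecidable and the core is not computable, even on instances that have minimal s-repairs (Theorem~\ref{th:sics}).

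In particular, no effective repair semantics can agree with the ideal one on all contact queries. The agreement is computationally possible for exactly those contact queries that pass the test in (1).

Several ideas in the proofs come from elsewhere. Contractibility of loops was used to prove undecidability of distributed tasks by Gafni and Koutsoupias \cite{GK99} and by Herlihy and Rajsbaum \cite{HR97}. The passage between binary relations and simplicial complexes goes back to Dowker \cite{Dow52}. Monotone satisfiability is a standard source of hardness in CQA \cite{CM05}. The upper bound uses the correspondence between certain clause sets and sink-free orientations \cite{BD97}, and closure under pointwise maxima, as in tropical convexity \cite{DS04}.

Section~\ref{se:prelim} fixes the data model, and Section~\ref{se:repairs} characterizes the repairs. Section~\ref{se:cqa} defines the queries and states the classification. Section~\ref{se:core} proves the polynomial case and coNP-hardness, Section~\ref{se:undec} the undecidability results, and Section~\ref{se:wind} membership in coNP. Section~\ref{se:concl} discusses what remains open.

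\section{Preliminaries}\label{se:prelim}

We use the model of \cite{RBC11} with polygonal regions. A {\em geometry} is a finite, possibly empty, union of closed non-degenerate triangles in $\RR^2$. It need not be connected. For geometries $g_1,g_2$, the atom $\IT(g_1,g_2)$ holds if they have a common point, and $\II(g_1,g_2)$ holds if their interiors do. The atom $\TO(g_1,g_2)$ holds if $\IT(g_1,g_2)$ does and $\II(g_1,g_2)$ does not. $\mathit{Difference}(g_1,g_2)$ is the closure of $g_1\smallsetminus g_2$.

A schema has {\em thematic} predicates, which are ordinary relational predicates, and {\em spatial} predicates. A tuple $t$ of a spatial predicate has an identifier (a surrogate key), zero or more thematic values $\bar a$, and a geometry $g(t)$. We omit the identifier and write $R(\bar a;g)$. Different spatial tuples may have the same thematic values. The geometries of an input instance are given by vertices with rational coordinates in binary. All complexity statements refer to data complexity.

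A {\em denial SIC} forbids a conjunction of database atoms, topological atoms, and a built-in condition on thematic values. It is {\em binary} if it has two database atoms. The {\em non-overlap constraint} of a spatial predicate $R$ is the following one, where the identifiers $i_1,i_2$ are shown:
\begin{equation}\label{eq:sic}
\psi_R:\quad \overline{\forall}\,\neg(R(i_1,\bar x_1;s_1)\wedge R(i_2,\bar x_2;s_2)\wedge i_1\neq i_2\wedge \II(s_1,s_2)).
\end{equation}
We write $\Psi_0$ for the set of the constraints $\psi_R$ of all the spatial predicates.

Given an instance $D$, enclose its geometries in a square, cut the square along all the lines that support their sides, and triangulate the convex pieces by diagonals. This takes polynomial time. It yields a triangulation in which every geometry of $D$ is a union of triangles. We call the closed triangles {\em cells}, their edges {\em sides}, and their vertices {\em corners}. The {\em list} of $R$ at a cell $c$ is
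\[
L_R(c)=\{t \mid t \mbox{ is a tuple of } R \mbox{ and } c\subseteq g(t)\}.
\]
The geometries of the other tuples of $R$ do not meet the interior of $c$.

We use elementary facts about loops \cite{Hat02}. A loop defined on the boundary of a triangle or square extends continuously to the interior if and only if it is null-homotopic. Every loop in $\RR^r\smallsetminus\{0\}$ is null-homotopic when $r=1$ or $r\geq 3$. When $r=2$, it is null-homotopic if and only if its winding number around $0$ is zero.

\section{Minimal Repairs}\label{se:repairs}

\begin{definition}[\cite{RBC11}]\label{def:repair}
An {\em s-repair} of $D$ with respect to a set $\Psi$ of SICs is an instance $D'\models\Psi$ obtained by replacing the geometry $g(t)$ of each spatial tuple by a geometry $g'(t)\subseteq g(t)$. Its {\em cost} is $\sum_t(\area(g(t))-\area(g'(t)))$. It is {\em minimal} if no s-repair has a smaller cost. \fin
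\end{definition}

\noindent The new geometries may have any number of vertices, with real coordinates. A tuple stays in the instance even if its geometry becomes empty. Except in Section~\ref{se:sics}, {\em repair} means minimal s-repair with respect to $\Psi_0$.

\begin{lemma}\label{le:cover}
An s-repair with respect to $\Psi_0$ is minimal if and only if it preserves the union of the geometries of each relation. In a repair, every cell $c$ with $L_R(c)\neq\emptyset$ is covered by the geometries $g'(t)$ with $t\in L_R(c)$.
\end{lemma}

\begin{proof}
Fix $R$, and let $U$ and $U'\subseteq U$ be the unions of its old and new geometries. The new geometries have disjoint interiors, so their areas add up to $\area(U')$. Since $U'$ is closed and $U$ is the closure of its interior, $\area(U')=\area(U)$ if and only if $U'=U$. Equality is attained by giving each cell of $U$ to one tuple in its list. This proves the first claim. For the second, only tuples in $L_R(c)$ can cover the interior of $c$, and their new geometries are closed.
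\end{proof}

\noindent Thus repairs exist, and different relations are repaired independently. A tuple keeps every cell in whose list it is alone. We obtain a repair whenever we subdivide the cells into polygonal pieces and give each piece of $c$ to one tuple of each non-empty list $L_R(c)$.

\section{Consistent Query Answers}\label{se:cqa}

\begin{definition}\label{def:query}
A {\em contact query} $q$ is the existential closure of a conjunction of the following:
\begin{itemize}
\item[(a)] Database atoms with pairwise different predicates, simply called {\em atoms}. Their thematic arguments are variables or constants, and identifiers are not mentioned. Each spatial atom $\alpha$ has its own spatial variable $s_\alpha$.
\item[(b)] Conditions $T(s_\alpha,s_\beta)$, with $\alpha\neq\beta$ and $T\in\{\IT,\TO\}$, called {\em links}.
\end{itemize}
$\CQA(q)$ is the problem of deciding, given $D$, whether $q$ is true in every repair of $D$. \fin
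\end{definition}

\noindent Both predicates are symmetric, and $\TO$ implies $\IT$. So we assume that two atoms have at most one link, and write it as $e=\{\alpha,\beta\}$. Let $\var(e)$ be the set of thematic variables that occur in both $\alpha$ and $\beta$.

\begin{definition}\label{def:bridge}
(a) The {\em blocks} of $q$ are the connected components of the graph in which two atoms are adjacent if they share a thematic variable. The {\em degree} of a block $B$ is the number of pairs $(e,\alpha)$ such that $e$ is a link and $\alpha\in e\cap B$.

\noindent (b) For a link $e=\{\alpha,\beta\}$, let $H_e$ be the graph in which two atoms are adjacent if they have a link other than $e$, or share a thematic variable outside $\var(e)$. The link $e$ is a {\em bridge} if $\alpha$ and $\beta$ lie in different components of $H_e$. Otherwise it {\em lies on a cycle}. \fin
\end{definition}

\begin{theorem}\label{th:main}
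Let $q$ be a contact query.
\begin{itemize}
\item[(a)] If $q$ has no $\TO$ link and all its blocks have degree at most one, then $\CQA(q)$ is in polynomial time.
\item[(b)] If the condition in (a) fails and every $\IT$ link is a bridge, then $\CQA(q)$ is coNP-complete.
\item[(c)] If some $\IT$ link is not a bridge, then $\CQA(q)$ is undecidable. More precisely, it is complete for $\Pi^0_1$, the class of complements of recursively enumerable sets.
\end{itemize}
\end{theorem}

\noindent Under the condition in (a) every link is a bridge, so exactly one case applies to each query. The theorem follows from Propositions~\ref{pr:ptime}, \ref{pr:hard}, \ref{pr:undec} and~\ref{pr:conp} below.

\begin{example}\label{ex:queries}
In this table, quantifiers are omitted, and $\mathit{IT}$ and $\mathit{TO}$ abbreviate $\IT$ and $\TO$.
\begin{center}
\begin{tabular}{|ll|}\hline
Query & Complexity\\ \hline\hline
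$R(x;s_1)\wedge S(y;s_2)\wedge A(x)\wedge B(y)\wedge \mathit{IT}(s_1,s_2)$ & polynomial\\
$R(x;s_1)\wedge S(x;s_2)\wedge \mathit{IT}(s_1,s_2)$ & coNP-complete\\
$R(x;s_1)\wedge S(y;s_2)\wedge E(x,y)\wedge \mathit{TO}(s_1,s_2)$ & coNP-complete\\
$R(x;s_1)\wedge S(y;s_2)\wedge E(x,y)\wedge \mathit{IT}(s_1,s_2)$ & undecidable\\
$R(s_1)\wedge S(s_2)\wedge U(s_3)\wedge \mathit{IT}(s_1,s_2)\wedge \mathit{IT}(s_2,s_3)$ & coNP-complete\\
$R(s_1)\wedge S(s_2)\wedge U(s_3)\wedge \mathit{IT}(s_1,s_2)\wedge \mathit{IT}(s_2,s_3)\wedge \mathit{IT}(s_3,s_1)$ & undecidable\\ \hline
\end{tabular}
\end{center}
The second query is the one in Example~\ref{ex:motivating}. \fin
\end{example}

\noindent Since there are no self-joins, we identify each atom with its relation, and speak of $\alpha$-tuples and of the list $L_\alpha(c)$. Relations that do not occur in $q$ are ignored. A {\em match} $\mu$ assigns an $\alpha$-tuple $\mu(\alpha)$ to each atom $\alpha$, in such a way that the thematic values come from a single valuation of the variables. An instance has polynomially many matches, and all its repairs have the same ones.

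A {\em pair on} the link $e=\{\alpha,\beta\}$ consists of an $\alpha$-tuple and a $\beta$-tuple. A pair determines its link. It is {\em active} in a repair if its two geometries satisfy the predicate of that link. We write $\mu(e)=\{\mu(\alpha),\mu(\beta)\}$. Then $q$ holds in a repair if and only if there is a match $\mu$ such that $\mu(e)$ is active for every link $e$.

\begin{remark}\label{re:wire}
Our reductions use the following device. To {\em wire} a pair $\{a,b\}$, take two unit squares that share a side and are disjoint from everything else in the construction. Add one to $g(a)$ and the other to $g(b)$. By Lemma~\ref{le:cover}, both squares are kept in every repair. So the pair is active in every repair, provided, for a $\TO$ link, that $g(a)$ and $g(b)$ have disjoint interiors. No other pair is affected. \fin
\end{remark}

\section{Core-Based CQA and Its Limits}\label{se:core}

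The polynomial case applies the idea of the core \cite{RBC11} to sets of tuples. For a set $A$ of $\alpha$-tuples, let $A^\star$ be the union of the cells $c$ with $\emptyset\neq L_\alpha(c)\subseteq A$. This is the $\mathit{Difference}$ between the union of the geometries in $A$ and the union of those of the other $\alpha$-tuples.

\begin{proposition}\label{pr:ptime}
If $q$ satisfies the condition in Theorem~\ref{th:main}(a), then $\CQA(q)$ is in polynomial time.
\end{proposition}

\begin{proof}
The query is a conjunction of sentences, each made of one block without links, or of two blocks and one $\IT$ link. It suffices to decide each sentence separately. One of the first kind has the same truth value in $D$ and in all its repairs.

For the second kind, let $\{\alpha,\beta\}$ be the link. Let $A$ be the set of $\alpha$-tuples that occur in a match of the block of $\alpha$, and define $B$ likewise for $\beta$. The sentence holds in a repair if and only if $\bigcup_{a\in A}g'(a)$ meets $\bigcup_{b\in B}g'(b)$. By Lemma~\ref{le:cover}, these unions always contain $A^\star$ and $B^\star$. They are equal to $A^\star$ and $B^\star$ in a repair that gives cells to tuples outside $A$ and $B$ whenever possible. So the sentence is true in every repair if and only if $A^\star\cap B^\star\neq\emptyset$.
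\end{proof}

\begin{proposition}\label{pr:hard}
For every other contact query $q$, the problem $\CQA(q)$ is coNP-hard.
\end{proposition}

\begin{proof}
Satisfiability is NP-complete for sets $\Phi$ of non-empty clauses in which each clause has only positive or only negative literals \cite[problem LO2]{GJ79}. We build an instance that has a repair falsifying $q$ if and only if $\Phi$ is satisfiable. Unless stated otherwise, an atom gets a single tuple, in which all its variables have the value $0$. Geometries consist only of the parts mentioned. Below, $p$ and $p'$ range over the propositional variables of $\Phi$.

The first two cases use the same gadget on a link $e=\{\alpha,\beta\}$. Take one triangle for each clause, such that the triangles have a common vertex $o$ and are otherwise disjoint. Create an $\alpha$-tuple $a_p$ with the triangles of the positive clauses in which $p$ occurs, and a $\beta$-tuple $b_p$ with those of the negative clauses in which $p$ occurs. Wire all the pairs on links other than $e$. The geometries of $a_p$ and $b_p$ can meet only in $o$.

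We claim that $\Phi$ is satisfiable if and only if some repair has $g'(a_p)\cap g'(b_p)=\emptyset$ for every $p$. Given a satisfying assignment, give each triangle to the tuple of a true literal of its clause. Then at most one of $a_p,b_p$ receives a triangle. Conversely, given such a repair, make $p$ true if and only if $o\in g'(a_p)$. By Lemma~\ref{le:cover}, each clause has a literal whose tuple keeps the point $o$, and this literal is true.

\smallskip\noindent{\em Case 1: there is a $\TO$ link $e$.} Use the gadget, with all thematic variables equal to $0$, so that every choice of tuples is a match. For all $p\neq p'$, add one new isolated square to both $g(a_p)$ and $g(b_{p'})$. These two tuples then touch in no repair. Hence $q$ holds in a repair if and only if $g'(a_p)$ meets $g'(b_p)$ for some $p$.

\smallskip\noindent{\em Case 2: an $\IT$ link $e$ has both ends in one block $B$.} For each $p$, give every atom of $B$ one tuple in which all its variables have the value $p$. Those of $\alpha$ and $\beta$ are the tuples $a_p$ and $b_p$ of the gadget. As $B$ is connected, there is exactly one match for each $p$. We conclude as in Case 1.

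\smallskip\noindent{\em Case 3: neither case applies.} Then there are a block $B$ and different $\IT$ links $e=\{\alpha,\beta\}$ and $e'=\{\alpha',\beta'\}$, with $\beta,\beta'\in B$ and $\alpha,\alpha'\notin B$. Populate $B$ as in Case 2. If $B$ is a single atom without variables, its tuples differ in their identifiers. Again there is one match $\mu_p$ for each $p$.

Take disjoint squares, one for each clause. Add the square of a positive clause to the only $\alpha$-tuple, and to $\mu_p(\beta)$ for each $p$ in the clause. Add the square of a negative clause to the only $\alpha'$-tuple, and to $\mu_p(\beta')$ for each $p$ in the clause. Wire all the pairs on links other than $e,e'$.

Since $\alpha\neq\alpha'$ or $\beta\neq\beta'$, the pair $\mu_p(e)$ is active if and only if $\mu_p(\beta)$ keeps part of a positive square. Likewise, $\mu_p(e')$ is active if and only if $\mu_p(\beta')$ keeps part of a negative square. Given a satisfying assignment, give each square to the tuple of a true literal. No $p$ then has both pairs active, so $q$ is false. Conversely, if a repair falsifies $q$, make $p$ true if and only if $\mu_p(e)$ is active. Each square is covered by the tuples of its literals, so this satisfies $\Phi$.
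\end{proof}

\section{Undecidable CQA}\label{se:undec}

\subsection{Repairs and Loops}\label{se:loops}

We start with the query
\[
q_E:\quad \exists xys_1s_2\,(R(x;s_1)\wedge S(y;s_2)\wedge E(x,y)\wedge \IT(s_1,s_2)).
\]
Let $K$ be a finite simplicial complex of dimension at most two. A point of its underlying space $|K|$ has a barycentric coordinate for each vertex. The {\em open star} of a vertex is the set of points where its coordinate is positive, and it is contractible. An {\em edge loop} is a cyclic sequence $\lambda=(v_0,\ldots,v_m)$ of vertices, with $m\geq1$, in which consecutive vertices are equal or adjacent.

By the Novikov--Boone theorem, there is a finitely presented group in which the set of words equal to $1$ is many-one complete among the recursively enumerable sets \cite[Chapter 12]{Rot95}. Triangulating its presentation complex, and reading words as edge loops, gives the following form of that result:
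\begin{quote}
There is a fixed two-dimensional finite simplicial complex $K_0$ such that the set of edge loops that are not null-homotopic in $|K_0|$ is $\Pi^0_1$-complete.
\end{quote}

\begin{definition}\label{def:instance}
Let $Q=[0,m]^2$. The instance $D_{K,\lambda}$ has the following tuples:
\begin{itemize}
\item[(a)] $R(v;Q)$ for each vertex $v$, and $S(\sigma;Q)$ for each maximal simplex $\sigma$ of $K$.
\item[(b)] $E(v,\sigma)$ for all such $v$ and $\sigma$ with $v\notin\sigma$.
\item[(c)] The {\em collar}: $R(v_i;[i-1,i]\times[-1,0])$ for $1\leq i\leq m$, and three $R$-tuples with value $v_0$ whose geometries are the translates of $Q$ by $(-m,0)$, $(0,m)$ and $(m,0)$. \fin
\end{itemize}
\end{definition}

\begin{lemma}\label{le:loop}
Some repair of $D_{K,\lambda}$ falsifies $q_E$ if and only if $\lambda$ is null-homotopic in $|K|$.
\end{lemma}

\begin{proof}
Every repair keeps the collar unchanged. The collar meets $Q$ in the arcs $I_i=[i-1,i]\times\{0\}$, for $1\leq i\leq m$, and in the arc $I_0$ formed by the other three sides of $Q$. Take indices modulo $m+1$. Define $\ell:\partial Q\to|K|$ by sending $I_i$ along the path from the midpoint of $v_{i-1}v_i$, through $v_i$, to the midpoint of $v_iv_{i+1}$. Then $\ell$ traverses $\lambda$, and its $v_i$-coordinate is at least $1/2$ on $I_i$.

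Suppose that a repair falsifies $q_E$. Let $C_v$ be the set of points of $Q$ that lie in the new geometry of an $R$-tuple with value $v$. These sets are closed and cover $Q$, and $I_i\subseteq C_{v_i}$. Each $z\in Q$ also lies in the new geometry of an $S$-tuple, say with value $\sigma$. Since $q_E$ is false, $\{v\mid z\in C_v\}\subseteq\sigma$.

So, if a non-empty set $N$ of vertices is not a simplex, $\max_{v\in N}\dist(z,C_v)$ is positive on $Q$. (The distance to the empty set is infinite.) By compactness, there is $\epsilon>0$ such that $\{v\mid\dist(z,C_v)<\epsilon\}$ is a simplex for every $z\in Q$. Taking the coordinates $h_v(z)$ proportional to $\max(0,\epsilon-\dist(z,C_v))$ defines a continuous map $h:Q\to|K|$.

Both $h$ and $\ell$ map $I_i$ into the open star of $v_i$. At a common endpoint $z$ of $I_{i-1}$ and $I_i$, the coordinates of $h(z)$ for $v_{i-1}$ and $v_i$ are positive. Hence the segment from $h(z)$ to the midpoint $\ell(z)$ lies in $|K|$, inside both open stars. For each $i$, the paths $h|_{I_i}$ and $\ell|_{I_i}$ and two of these segments form a loop in a contractible set. Filling these loops gives a homotopy between $h|_{\partial Q}$ and $\ell$. Since $h$ is defined on all of $Q$, the loop $\ell$ is null-homotopic.

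Conversely, let $h:Q\to|K|$ be a continuous extension of $\ell$. Divide $Q$ into a grid of squares, on each of which every coordinate of $h$ varies by less than $1/6$. Consider a grid square with center $z$. In $R$, give it to a tuple $R(v;Q)$ with $h_v(z)\geq1/3$, which exists because $K$ has dimension at most two. In $S$, give it to a tuple $S(\sigma;Q)$ such that $h(z)$ lies in $\sigma$. This defines a repair.

Let a grid square with center $z'$ be given to $\sigma$. If it meets a grid square with center $z$ that is given to $v$, then $h_v(z')>h_v(z)-1/3\geq0$. If it meets a collar square with value $v$, then $h_v(z')>1/2-1/6$. In both cases $v\in\sigma$, so $q_E$ is false.
\end{proof}

\noindent Taking $K=K_0$ shows that $\CQA(q_E)$ is $\Pi^0_1$-hard. In these instances every geometry is an axis-parallel square, the table $E$ is fixed, and the number of tuples in conflict is fixed. If we allow a self-join, a single relation of land parcels is enough.

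\begin{corollary}\label{co:one}
Under the constraint $\psi_R$ alone, it is undecidable whether the following query is true in every repair:
\[
\exists xys_1s_2\,(R(x;s_1)\wedge R(y;s_2)\wedge N(x,y)\wedge\TO(s_1,s_2)).
\]
\end{corollary}

\begin{proof}
Let $K$ be the barycentric subdivision of $K_0$, so that pairwise adjacent vertices always form a simplex. Take $R$ from $D_{K,\lambda}$, and let $N$ contain the pairs of distinct non-adjacent vertices. In a repair, different $R$-tuples touch whenever they meet. Moreover, two $R$-tuples that meet have a common point in $Q$. So the query is false if and only if $\{v\mid z\in C_v\}$ is a simplex for every $z\in Q$. The first half of the proof of Lemma~\ref{le:loop} derives from this condition that $\lambda$ is null-homotopic. The repair built in the second half satisfies it.
\end{proof}

\subsection{Queries with an $\IT$ Link on a Cycle}

\begin{proposition}\label{pr:undec}
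If some $\IT$ link of a contact query $q$ is not a bridge, then $\CQA(q)$ is $\Pi^0_1$-complete.
\end{proposition}

\begin{proof}
For given $D$ and $n$, consider the statement that $q$ is false in a repair whose geometries are unions of at most $n$ triangles each. By Lemma~\ref{le:cover}, it is a first-order sentence over the ordered field of reals, and so it can be decided \cite{Tar51}. Trying all $n$ shows that $\CQA(q)$ is in $\Pi^0_1$.

For hardness, let $e=\{\alpha,\beta\}$ be the link, and let $\alpha=\alpha_0,\alpha_1,\ldots,\alpha_r=\beta$ be a shortest path in $H_e$. The atoms $\alpha$ and $\beta$ are not adjacent in $H_e$, so $r\geq2$. For each step $i$, with $1\leq i\leq r$, choose one reason why $\alpha_{i-1}$ and $\alpha_i$ are adjacent: a link $e_i\neq e$, or a common variable $y_i\notin\var(e)$. A chosen variable $y_i$ occurs in no other atom of the path, since the path would otherwise have a shortcut. In particular, the chosen variables are distinct.

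Take an instance $D_{K_0,\lambda}$. Let $\hat E$ be the set of pairs $(a,b)$ of an $R$-tuple and an $S$-tuple whose values are related by $E$. We build an instance for $q$ as follows.
\begin{itemize}
\item[(i)] The atom $\alpha$ gets a tuple for each $R$-tuple $a$, and $\beta$ a tuple for each $S$-tuple $b$, with the same geometries. Each inner atom of the path gets a tuple for each $(a,b)\in\hat E$.
\item[(ii)] Each tuple of $\alpha_{i-1}$ or $\alpha_i$ has a {\em tag} for step $i$. It is its $a$ if $i=1$, its $b$ if $i=r$, and its $(a,b)$ otherwise. If a variable $y_i$ was chosen, its value in these tuples is a name for the tag. If a link $e_i$ was chosen, we wire the pairs on $e_i$ that have equal tags. All the other variables have the value $0$ in tuples of path atoms.
\item[(iii)] Each atom off the path gets a tuple for every valuation of its variables by tag names and $0$.
\item[(iv)] We wire all the pairs on links other than $e$ and the $e_i$. Spatial tuples outside $\alpha$ and $\beta$ consist of their wires only.
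\end{itemize}
The repairs of this instance correspond to those of $D_{K_0,\lambda}$, with the wires added. On a link other than $e$, the active pairs are exactly the wired ones.

Suppose that all the links other than $e$ are active in a match. Then consecutive tuples of the path have equal tags, so the tuples of $\alpha$ and $\beta$ form a pair in $\hat E$. Conversely, for $(a,b)\in\hat E$, the corresponding tuples of the path agree on all variables, and by (iii) and (iv) they extend to such a match. Hence $q$ holds in a repair if and only if $g'(a)$ meets $g'(b)$ for some $(a,b)\in\hat E$, that is, if and only if $q_E$ holds in the corresponding repair. Lemma~\ref{le:loop} completes the proof.
\end{proof}

\noindent For these queries, no computable function of the instance bounds the number of triangles needed in a falsifying repair. Such a bound would make the search in the first paragraph of the proof terminate.

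\subsection{Existence of Repairs, Range Queries and the Core}\label{se:sics}

With further denial SICs, undecidability reaches the simplest queries of \cite{RBC11}. We read the definitions of that paper over minimal s-repairs. A {\em range query} with predicate $\IT$ returns the tuples of one relation whose geometries meet a given window. It has a consistent answer if some tuple is returned in every minimal s-repair. The {\em core} assigns to each tuple the intersection of its geometries in all the minimal s-repairs.

\begin{theorem}\label{th:sics}
There are fixed sets $\Psi_1$ and $\Psi_2$, of three and four binary denial SICs, such that:
\begin{itemize}
\item[(a)] It is undecidable whether an instance has a minimal s-repair with respect to $\Psi_1$.
\item[(b)] With respect to $\Psi_2$, it is undecidable whether a fixed range query has a consistent answer, and whether a given tuple has an empty geometry in the core. This holds even for instances that have minimal s-repairs.
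\end{itemize}
\end{theorem}

\begin{proof}
Let $\varphi(x,y)$ be the disjunction of the conditions $x=v\wedge y=\sigma$, over all the vertices $v$ and maximal simplices $\sigma$ of $K_0$ with $v\notin\sigma$. The set $\Psi_1$ consists of $\psi_R$, $\psi_S$ and
\[
\overline{\forall}\,\neg(R(x;s_1)\wedge S(y;s_2)\wedge\varphi(x,y)\wedge\IT(s_1,s_2)).
\]
(a) Let $\Delta_0$ be the minimum cost for $D_{K_0,\lambda}$ with respect to $\Psi_0=\{\psi_R,\psi_S\}$. Every s-repair with respect to $\Psi_1$ costs at least $\Delta_0$. Choose $v\in\sigma$, give $Q$ to $v$ in $R$, and give a slightly smaller concentric square to $\sigma$ in $S$. Keep the collar and empty all the other geometries. This satisfies $\Psi_1$, at a cost arbitrarily close to $\Delta_0$. So a minimal s-repair with respect to $\Psi_1$ exists if and only if the cost $\Delta_0$ is attained. By Lemma~\ref{le:loop}, this happens if and only if $\lambda$ is null-homotopic.

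\noindent (b) Let $\#$ be a new constant. Add the tuple $t=S(\#;Q)$ to the instance, and obtain $\Psi_2$ by adding to $\Psi_1$ the constraint
\[
\overline{\forall}\,\neg(S(y_1;s_1)\wedge S(y_2;s_2)\wedge y_1=\#\wedge y_2\neq\#\wedge\IT(s_1,s_2)).
\]
A minimal s-repair with respect to $\Psi_0$ that gives all of $Q$ to $t$ satisfies $\Psi_2$. So minimal s-repairs with respect to $\Psi_2$ exist, and they are the minimal s-repairs with respect to $\Psi_0$ that satisfy $\Psi_2$. In each of them, $g'(t)$ and the union of the other geometries of $S$ are disjoint closed sets that cover $Q$. Since $Q$ is connected, $g'(t)$ is $Q$ or empty. By Lemma~\ref{le:loop}, it can be empty if and only if $\lambda$ is null-homotopic.

Thus the geometry of $t$ in the core is empty if $\lambda$ is null-homotopic, and is $Q$ otherwise. The range query on $S$ with window $[0,1]^2$ has a consistent answer exactly in the second case.
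\end{proof}

\section{CQA by Winding Numbers}\label{se:wind}

Throughout this section, $q$ is a contact query in which every $\IT$ link is a bridge. We show that the existence of a falsifying repair is in NP. We first describe the sets of pairs that such a repair has to keep inactive. We then replace repairs by continuous maps, determine when a map extends from the boundary of a cell to its interior, and express this by linear equations.

\subsection{Properties of Minimal Cuts}

A set $F$ of pairs is a {\em cut} if every match $\mu$ has a link $e$ with $\mu(e)\in F$. A repair falsifies $q$ if and only if there is a cut, minimal under inclusion, all of whose pairs are inactive in that repair. Being a minimal cut can be checked in polynomial time.

\begin{lemma}\label{le:cut}
Let $F$ be a minimal cut, and let $e=\{\alpha,\beta\}$ be a bridge.
\begin{itemize}
\item[(a)] A tuple that belongs to a pair of $F$ on $e$ belongs to no pair of $F$ on another link.
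\item[(b)] Let $\{a,b\}$ and $\{a',b'\}$ be pairs of $F$ on $e$, where $a$ and $a'$ are $\alpha$-tuples that agree on $\var(e)$. Then $\{a,b'\}\in F$.
\end{itemize}
\end{lemma}

\begin{proof}
By minimality, each pair in $F$ has a {\em private match}, which uses that pair and no other pair of $F$. Let $P$ be the component of $\alpha$ in $H_e$. Then $\beta\notin P$, the only link that leaves $P$ is $e$, and every variable that occurs both inside and outside $P$ is in $\var(e)$. So, if two matches $\mu$ and $\nu$ agree on $\var(e)$, taking $\mu$ on $P$ and $\nu$ elsewhere gives a match $\mu|\nu$.

(a) By symmetry, let the tuple be an $\alpha$-tuple $a$. Suppose that it belongs to pairs of $F$ on $e$ and on $e'\neq e$, with private matches $\mu$ and $\nu$. Both map $\alpha$ to $a$, so $\mu|\nu$ is a match. On links inside $P$ it uses the pairs of $\mu$, which are not in $F$. On all the other links, including $e$, it uses the pairs of $\nu$. These are not in $F$ either, because $e'$ lies inside $P$. This contradicts that $F$ is a cut.

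(b) Let $\mu$ and $\nu$ be private matches of the two pairs. The match $\mu|\nu$ uses no pair of $F$ on a link other than $e$. Hence its pair on $e$, which is $\{a,b'\}$, is in $F$.
\end{proof}

\noindent Fix a minimal cut $F$. We group its pairs as follows.

\begin{definition}\label{def:switch}
The set $\VV$ of {\em switches} has two kinds of elements $v$, each with two sets of tuples $v^+$ and $v^-$.
\begin{itemize}
\item[(a)] Group the pairs of $F$ on each $\IT$ link $e=\{\alpha,\beta\}$ by their values on $\var(e)$. Each group gives a {\em main switch} $v$, where $v^+$ and $v^-$ are its $\alpha$-tuples and its $\beta$-tuples.
\item[(b)] Each pair $\{a,b\}\in F$ on a $\TO$ link, such that $g(a)$ and $g(b)$ have disjoint interiors in $D$, gives an {\em auxiliary switch} $v$, with $v^+=\{a\}$ and $v^-=\{b\}$.
\end{itemize}
The remaining pairs of $F$ are {\em loose}. A repair {\em respects} $\VV$ if $g'(a)\cap g'(b)=\emptyset$ for all $v\in\VV$, $a\in v^+$ and $b\in v^-$. \fin
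\end{definition}

\noindent By Lemma~\ref{le:cut}(b), the group of a main switch $v$ consists of all the pairs between $v^+$ and $v^-$. By Lemma~\ref{le:cut}(a), a tuple of a main switch belongs to no other switch and to no loose pair. These two facts are all that we need from the assumption on $q$.

\begin{lemma}\label{le:respect}
Some repair makes all the pairs of $F$ inactive if and only if some repair respects $\VV$.
\end{lemma}

\begin{proof}
The two tuples of an auxiliary switch have disjoint interiors in every repair, so they touch whenever they meet. Hence a repair respects $\VV$ if and only if all the pairs of $F$ that are not loose are inactive. It remains to show that such a repair can be changed to make the loose pairs inactive too.

For each loose pair $\{a,b\}$ there is a cell $c\subseteq g(a)\cap g(b)$. Choose a small triangle $\tau$ in the interior of $c$, using disjoint triangles for different pairs. Add $\tau$ to $g'(a)$ and $g'(b)$, and remove it, by $\mathit{Difference}$, from the other tuples of these two relations. The result is a repair in which the tuples of each loose pair have a common interior point, and so do not touch.

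Only tuples of loose pairs have grown, and they belong to no main switch. If such a tuple received $\tau\subseteq c$ and forms an auxiliary switch with $t$, then $g(t)$ does not contain $c$, and so it misses $\tau$. Thus $\VV$ is still respected.
\end{proof}

\subsection{Repairs as Continuous Maps}

A vector $x\in\RR^{\VV}$ {\em enables} a tuple $t$ if $x_v>0$ whenever $t\in v^+$, and $x_v<0$ whenever $t\in v^-$. For a cell $c$, let
\[
X_c=\{x\in\RR^{\VV}\mid \mbox{every non-empty list } L_\alpha(c) \mbox{ contains a tuple enabled by } x\}.
\]
Membership in $X_c$ depends only on the signs of the coordinates. A {\em solution map} is a continuous map $f$ from the triangulated square to $\RR^{\VV}$ such that $f(c)\subseteq X_c$ for every cell $c$.

\begin{lemma}\label{le:map}
Some repair respects $\VV$ if and only if there is a solution map.
\end{lemma}

\begin{proof}
Let a repair respect $\VV$. For each switch $v$, the unions of the new geometries in $v^+$ and in $v^-$ are disjoint compact sets. Choose a continuous function $f_v$ that is $1$ on the first and $-1$ on the second. Then $f(z)$ enables $t$ whenever $z\in g'(t)$. By Lemma~\ref{le:cover}, $f$ is a solution map.

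Conversely, let $f$ be a solution map. For each non-empty list $L_\alpha(c)$, the sets $\{z\in c\mid f(z) \mbox{ enables } t\}$, with $t\in L_\alpha(c)$, form an open cover of $c$. By the Lebesgue number lemma, $c$ can be subdivided into closed triangles each of which lies in one of these sets. Give each triangle to a corresponding tuple. In the resulting repair, $f(z)$ enables $t$ for all $z\in g'(t)$. So $f_v$ is positive on the geometries in $v^+$ and negative on those in $v^-$, and these cannot meet.
\end{proof}

\subsection{Filling a Cell}

Fix a cell $c$. We describe $X_c$ by means of a graph. Call a spatial atom $\alpha$ {\em tight} if $L_\alpha(c)$ is non-empty and all its tuples belong to main switches.

\begin{definition}\label{def:graph}
The vertices of the multigraph $G_c$ are the tight atoms and an extra vertex $*$. It has one edge for each main switch $v$. The {\em tail} of $v$ is the tight atom whose list at $c$ meets $v^+$, or $*$ if there is none. The {\em head} of $v$ is defined in the same way from $v^-$. Each edge gives two {\em arcs}. For $x\in\RR^{\VV}$, the arc from the tail to the head has {\em weight} $x_v$, and the opposite arc has weight $-x_v$. \fin
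\end{definition}

\noindent Let $Z_c$ be the set of vectors $x$ for which every vertex other than $*$ has an outgoing arc of positive weight. A tuple of a main switch belongs to no other switch. So the list of a tight atom contains an enabled tuple if and only if that atom has such an arc. In particular, $X_c\subseteq Z_c$.

Call a component $\Gamma$ of $G_c$ {\em closed} if it does not contain $*$. Fix a spanning tree of $\Gamma$, and let $r(\Gamma)$ be the number of edges of $\Gamma$ outside the tree. Each of these edges, traversed from tail to head, closes a {\em fundamental cycle} with the tree. Let
\[
\pi_\Gamma:\RR^{\VV}\to\RR^{r(\Gamma)}
\]
be the linear map that lists the total weights of the fundamental cycles. For $x\in Z_c$, following arcs of positive weight in $\Gamma$ leads to a closed walk of positive weight. The weight of a closed walk is an integer combination of the weights of the fundamental cycles. Therefore
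\begin{equation}\label{eq:nonzero}
\pi_\Gamma(x)\neq0\quad\mbox{for all } x\in Z_c \mbox{ and all closed components } \Gamma.
\end{equation}

\begin{example}
(Example~\ref{ex:motivating} cont.) There is one main switch for each owner. For a cell inside $Q$, both atoms are tight, and they are joined by three parallel edges. So $r(\Gamma)=2$, and we may take $\pi_\Gamma(x)=(x_1-x_3,x_2-x_3)$. The set $X_c$ consists of the vectors in $\RR^3$ with a positive and a negative coordinate. Its loops can wind around the line $x_1=x_2=x_3$. \fin
\end{example}

\noindent The next lemma shows that this kind of winding is the only obstruction inside a cell.

\begin{lemma}\label{le:fill}
A continuous map $\ell:\partial c\to X_c$ extends to a continuous map $c\to X_c$ if and only if $\pi_\Gamma\circ\ell$ has winding number zero for every closed component $\Gamma$ with $r(\Gamma)=2$.
\end{lemma}

\begin{proof}
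The condition is necessary by (\ref{eq:nonzero}). We prove in four steps that it is sufficient.

\smallskip\noindent{\em Step 1: fixing the auxiliary coordinates.} At most one tuple of an auxiliary switch $v$ has a geometry that contains $c$. Move the coordinate $\ell_v$ linearly to the constant $1$ if the tuple in $v^+$ does, and to $-1$ otherwise. No tuple in a list of $c$ stops being enabled, so this is a homotopy in $X_c$. It changes neither the loops $\pi_\Gamma\circ\ell$ nor the existence of an extension.

So we may assume that the auxiliary coordinates have these constant values, and we keep them fixed from now on. Every tuple that is in a list of $c$ and in no main switch is then enabled. Hence it suffices to extend the main coordinates of $\ell$ so that the values lie in $Z_c$.

\smallskip\noindent{\em Step 2: extending the cycle weights.} Let $\Gamma$ be closed. By (\ref{eq:nonzero}), $r(\Gamma)\geq1$ and $\pi_\Gamma\circ\ell$ is a loop in $\RR^{r(\Gamma)}\smallsetminus\{0\}$. It is null-homotopic, by hypothesis if $r(\Gamma)=2$, and automatically otherwise. Extend it to a map from $c$ to $\RR^{r(\Gamma)}\smallsetminus\{0\}$.

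Extend in any continuous way the coordinates of $\ell$ for the tree edges, and for the edges in the component of $*$. The coordinate of each remaining edge is determined linearly by the tree edges and the weight of its fundamental cycle. This gives a continuous extension $h:c\to\RR^{\VV}$ of $\ell$ such that $\pi_\Gamma(h(z))\neq0$ for all $z\in c$ and all closed $\Gamma$.

\smallskip\noindent{\em Step 3: correcting a single vector.} A {\em potential} $p$ assigns a real number to each vertex of $G_c$. Let $x+\nabla p$ be the vector obtained from $x$ by adding $p(w)-p(u)$ to the weight of every arc from $u$ to $w$. We claim that, if $\pi_\Gamma(x)\neq0$ for all closed $\Gamma$, then $x+\nabla p\in Z_c$ for some $p$.

In each closed component, choose a fundamental cycle of non-zero weight, and direct it so that its weight is positive. Choose $p$ along this cycle so that all its arcs get the same weight, namely their positive mean. Put $p(*)=0$. Treat the other vertices in order of their distance from $*$ and the chosen cycles. Each such vertex $u$ has an arc to a vertex treated before. Choose $p(u)$ small enough to make that arc positive. This proves the claim.

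\smallskip\noindent{\em Step 4: making the correction continuous.} Put $p_0=0$ and $W_0=\{z\in c\mid h(z)\in Z_c\}$. As $Z_c$ is open, $W_0$ is open in $c$, and it contains $\partial c$. By Step 3 and compactness, there are potentials $p_1,\ldots,p_l$ such that $c$ is covered by $W_0$ and the open sets
\[
W_i=\{z\in c\smallsetminus\partial c\mid h(z)+\nabla p_i\in Z_c\},\qquad 1\leq i\leq l.
\]
Let $\rho_i(z)=\min(1,\dist(z,c\smallsetminus W_i))$, which is continuous and positive exactly on $W_i$. Define
\[
p^z(u)=\log\max_{0\leq i\leq l}\big(\rho_i(z)\exp p_i(u)\big),\qquad f(z)=h(z)+\nabla p^z.
\]
The maximum is always positive, so $f$ is continuous. On $\partial c$ only $\rho_0$ is positive. There, $p^z(u)$ does not depend on $u$, and hence $f=\ell$.

Finally, let $z\in c$ and $u\neq*$, and let $i$ attain the maximum for $u$. Then $z\in W_i$, so some arc from $u$ to a vertex $w$ has positive weight in $h(z)+\nabla p_i$. We have $p^z(u)=\log\rho_i(z)+p_i(u)$ and $p^z(w)\geq\log\rho_i(z)+p_i(w)$. Therefore
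\[
p^z(w)-p^z(u)\ \geq\ p_i(w)-p_i(u),
\]
and the same arc has positive weight in $f(z)$. This shows that $f(z)\in Z_c$.
\end{proof}

\subsection{Computing Consistent Answers}

It remains to search for the values of a solution map on the sides. For a side $d$, let $Y_d$ be the intersection of the sets $X_c$ of the one or two cells that contain $d$. Call two vectors {\em compatible} if no coordinate is positive in one and negative in the other. A convex combination of pairwise compatible vectors enables every tuple enabled by one of the vectors with a positive coefficient. So:
\begin{equation}\label{eq:convex}
\mbox{the convex hull of finitely many pairwise compatible vectors of } Y_d \mbox{ lies in } Y_d.
\end{equation}

\begin{proposition}\label{pr:conp}
If every $\IT$ link of a contact query $q$ is a bridge, then $\CQA(q)$ is in coNP.
\end{proposition}

\begin{proof}
Let $q$ have $k$ atoms, and let $D$ have $n\geq1$ tuples. Guess a minimal cut $F$, and compute its switches. By Lemmas~\ref{le:respect} and~\ref{le:map}, it suffices to decide in NP whether there is a solution map. Guess a vector $x^o\in\{-1,0,1\}^{\VV}$ for each corner $o$, and check that $x^o\in X_c$ for every cell $c$ that contains $o$. The rest of the algorithm is deterministic.

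\smallskip\noindent{\em The graph of a side.} Let $d$ be a side, directed from the corner $o$ to the corner $o'$. Consider each way of choosing one tuple from every non-empty list of the cells that contain $d$, such that no switch $v$ has chosen tuples in both $v^+$ and $v^-$. Form the vector whose $v$-coordinate is $1$ if $v^+$ contains a chosen tuple, $-1$ if $v^-$ does, and $0$ otherwise. These vectors, together with $x^o$ and $x^{o'}$, are the {\em nodes} of $d$. There are at most $n^{2k}+2$ nodes, and they all lie in $Y_d$.

Join distinct compatible nodes by an edge, and let $N_d$ be the component of $x^o$ in this graph. Reject if it does not contain $x^{o'}$. By (\ref{eq:convex}), a walk in $N_d$ defines a polygonal path in $Y_d$.

Choose a walk from $x^o$ to $x^{o'}$ in $N_d$ for every side $d$. For each cell $c$, the walks of its sides form a loop $\ell_c:\partial c\to X_c$. Call the family of walks {\em balanced} if $\pi_\Gamma\circ\ell_c$ has winding number zero for every cell $c$ and every closed component $\Gamma$ of $G_c$ with $r(\Gamma)=2$. The algorithm accepts if there is a balanced family.

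\smallskip\noindent{\em Soundness.} A balanced family defines a continuous map on the union of the sides. By Lemma~\ref{le:fill}, it extends over each cell to give a solution map.

\smallskip\noindent{\em Completeness.} Let $f$ be a solution map, and guess for $x^o$ the vector of signs of $f(o)$. For a node $y$, let $O(y)$ be the open set of vectors $x$ with $x_vy_v>0$ whenever $y_v\neq0$. At a point $z$ of a side $d$, the vector $f(z)$ enables a tuple in every non-empty list of the cells that contain $d$. The node $y$ formed from these tuples has $f(z)\in O(y)$. Also $f(o)\in O(x^o)$ at each corner.

Take a fine enough subdivision $z_0=o,z_1,\ldots,z_m=o'$ of $d$. By compactness, there are then nodes $y^0=x^o,y^1,\ldots,y^m=x^{o'}$ such that $f$ maps the one or two subsegments at $z_i$ into $O(y^i)$. For $z\in[z_i,z_{i+1}]$, the vectors $f(z)$, $y^i$ and $y^{i+1}$ are pairwise compatible. So $y^0,\ldots,y^m$ is a walk in $N_d$, up to consecutive repetitions.

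Parametrize its polygonal path by sending $z_i$ to $y^i$. By (\ref{eq:convex}), the straight-line homotopy from $f|_d$ to this path stays in $Y_d$. These homotopies agree at the corners. Hence each $\ell_c$ is homotopic in $X_c$ to $f|_{\partial c}$, which extends over $c$. By Lemma~\ref{le:fill}, the family is balanced.

\smallskip\noindent{\em Testing for a balanced family.} Direct the edges of each $N_d$ arbitrarily, and introduce an integer unknown for each of them. It stands for the number of forward traversals minus the number of backward traversals. Impose the flow equations: at each node $y$, outflow minus inflow equals $[y=x^o]-[y=x^{o'}]$, where a bracket is $1$ if its condition holds and $0$ otherwise.

Every walk from $x^o$ to $x^{o'}$ satisfies these equations. Conversely, an integer solution differs from the counts of a fixed such walk by an integer combination of cycles. Since $N_d$ is connected, each cycle can be inserted into the walk, in either direction, by a detour that goes to the cycle and returns the same way. So every integer solution comes from a walk.

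Now let $\Gamma$ be a closed component of $G_c$ with $r(\Gamma)=2$. The nodes of the sides of $c$ have polynomially many images under $\pi_\Gamma$, all non-zero. Choose a rational ray from the origin that misses them, by trying polynomially many slopes. For a side $d$ of $c$, each edge of $N_d$ is mapped by $\pi_\Gamma$ to a segment that avoids the origin, by (\ref{eq:nonzero}) and (\ref{eq:convex}). Compute its signed number of crossings with the ray, which is $-1$, $0$ or $1$.

The winding number of $\pi_\Gamma\circ\ell_c$ is the sum of these numbers multiplied by the corresponding unknowns, with the sign reversed on the sides directed against $\partial c$. Require this sum to be zero. We obtain a system of linear equations of polynomial size that has an integer solution if and only if there is a balanced family. Its solvability can be decided in polynomial time \cite{KB79}.
\end{proof}

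\noindent This completes the proof of Theorem~\ref{th:main}.

\begin{remark}\label{re:ii}
If all the links of a query use $\II$ instead, CQA is in coNP for a simple reason. Take a falsifying repair, and choose in each cell an interior point that lies on the boundary of no geometry. Give the whole cell to the tuples that contain this point. This creates no new pair with intersecting interiors, so it gives a falsifying repair of polynomial size. Thus $q_E$ has its CQA problem in coNP when $\IT$ is replaced by $\II$ or by $\TO$, although the problem is undecidable for $\IT$, which is their disjunction. \fin
\end{remark}

\section{Conclusions}\label{se:concl}

We have classified consistent query answering for all contact queries over polygonal data, under non-overlap constraints and minimal s-repairs. In the first class, the idea of the core extends to sets of tuples and gives a polynomial algorithm. In the second, the continuum of repairs can be handled exactly within coNP, the same bound as for relational keys. In the third, dividing a disputed square amounts to contracting a loop in an arbitrary two-dimensional complex, and no algorithm exists. With one or two further denial SICs, the same phenomenon makes the existence of minimal s-repairs, range queries and the core uncomputable.

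These results concern s-repairs. They do not classify the o-repairs of \cite{RBC11}, but they show that every computable substitute for the ideal semantics must give different answers on some instances.

Several extensions remain open. We have not classified queries that mix $\II$ links with the other two kinds, nor queries with self-joins or with joins on tuple identifiers. It would also be useful to know for which sets of denial SICs the existence of a minimal s-repair is decidable. Finally, the proof of Proposition~\ref{pr:conp} uses that cells are two-dimensional. For three-dimensional regions, higher homotopy groups come into play, and we do not know whether bridges still guarantee decidability.

\end{document}
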